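# The critical degree of a polynomial drift for quadratic variation estimators in SDE driven by fractional Brownian motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equation $dX=(aX^m+bX)\,dt+cX\,dB^H$, with $1/2<H<1$, $a<0$, $c\ne0$ and $0<X_0\le1$, is observed at $n$ equidistant times in a fixed interval. We prove that the quadratic variation estimators of the Hurst index, and of the volatility when $H$ is known, keep their normal limit laws uniformly over the degrees $m\le\bar m_n$ if and only if $\bar m_n=o(n^{3H/(2+2H)})$. Over all degrees their worst error is $n^{H-1+o(1)}$. Weighted versions recover the original rates and, after studentization, are asymptotically normal uniformly in the degree.

## 1. Introduction

The growth of a population in a random environment with long memory can be modelled by the stochastic differential equation (SDE)
$$
X_t=\xi+\int_0^t(aX_s^m+bX_s)\,ds+c\int_0^tX_s\,dB^H_s,\qquad t\in[0,T]. \tag{1}
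$$
Here $B^H$ is a fractional Brownian motion (fBm) with $1/2<H<1$, the last integral is a pathwise Riemann–Stieltjes integral, and $a<0$. The degree $m\ge2$ determines how abruptly growth is checked. The values $m=2$ and $m=3$ give the Verhulst and Landau–Ginzburg equations. If $0<\xi\le1$ and $m\to\infty$, the solution tends to a geometric fBm reflected at the ceiling $1$.

Estimation of $H$ from quadratic variations of a filtered Gaussian process was developed in [9] and [5]. Kubilius, Skorniakov and Melichov [12] treated equation (1). Their estimators of $H$ are asymptotically normal with rate $\sqrt n\ln n$ when $c$ is known and $\sqrt n$ when it is not. These rates are optimal even for fBm itself, see [4]. Later work covers other equations and general weighted variations, see [11], [10], [13], but keeps the coefficients fixed. Quadratic variation estimators can fail when the model contains a second small time scale, as [1] shows for homogenization limits.

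Neither the estimators of [12] nor their limit laws involve $m$. One might therefore expect the resulting confidence intervals to be valid whatever the degree. We determine exactly how far this is true when $0<\xi\le1$. The limit laws hold uniformly over $m\le\bar m_n$ if and only if $\bar m_n=o(n^{3H/(2+2H)})$, and the same threshold applies to the quadratic variation associated with any filter of order at least two. We also construct estimators that have no such threshold. We know of no earlier result on uniformity in the degree.

The exponent has a simple explanation. For large $m$ the nonlinear drift acts in a layer of width about $1/m$, where its relaxation time is $\tau\approx m^{-1/H}$. The process spends a fraction $\tau^{1-H}$ of its time in this layer. There the quadratic variation is reduced by a relative amount $(n\tau)^{-2}$. The product is $m^{1+1/H}/n^2$, which has to be compared with $n^{-1/2}$.

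Both factors require proof. Bounding the effect of the drift in absolute value, as in [12], loses a factor $n\tau$. We recover it by Gaussian integration by parts, a technique used for weighted variations in [16]. The time spent in the layer is governed by negative moments of $J_s=\int_0^se^{B^H_u}du$. Molchan [14] showed that $\mathbf EJ_s^{-1}$ is of order $s^{H-1}$, and we use his time reversal identity. The same exponent for higher moments was found in [18], and fBm penalized by $J_s^{-1}$ was studied on large scales in [2]. A necessary and sufficient condition needs the second moment up to constant factors. We obtain it from the log-concavity of the penalization.

Section 2 states the results, and Section 3 collects the known facts that we use. Section 4 studies the solution for large $m$. The main theorems are proved in Section 5.

## 2. Main results

Throughout the paper the numbers
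$$
\tfrac12<H<1,\qquad a<0,\qquad b\in\mathbb R,\qquad c\neq0,\qquad 0<\xi\le1,\qquad T>0 \tag{2}
$$
are fixed, while the integer $m=m_n\ge2$ may depend on $n$. We exclude $\xi>1$ because the limiting path then jumps at time $0$, which is a cruder obstruction. Write
$$
B=B^H,\qquad G_t=bt+cB_t,\qquad Y=\ln X,\qquad \delta=T/n,\qquad t_k=k\delta .
$$
Let $\Delta^{(2)}_kX=X_{t_{k+1}}-2X_{t_k}+X_{t_{k-1}}$ and
$$
Q_n=\sum_{k=1}^{n-1}\Big(\frac{\Delta^{(2)}_kX}{X_{t_k}}\Big)^2,\qquad \varphi_n(x)=\delta^{2x}(4-4^x),\quad 0<x<1.
$$
The estimators of [12] are
$$
\widehat H^{(1)}_n=\varphi_n^{-1}\Big(\frac{Q_n}{nc^2}\Big),\qquad
\widehat H^{(2)}_n=\frac12-\frac1{2\ln2}\ln\frac{Q_{2n}}{Q_n},\qquad
\widehat c^{\,2}_n=\frac{Q_n}{n\varphi_n(H)} .
$$
Both $Q_n$ and $Q_{2n}$ are computed from the process of degree $m_n$. In $\widehat c^{\,2}_n$ we use the true value of $H$.

We also allow an arbitrary filter of order at least two, that is, a fixed non-zero vector $(p_0,\dots,p_d)$ with $\sum p_i=\sum ip_i=0$. Put
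$$
f=\sum_ip_i\mathbf 1_{[0,i)},\qquad F(x)=\int_0^xf(y)\,dy,\qquad
v_0=\mathbf E\Big(\int f\,dB\Big)^2,\qquad v_1=\mathbf E\Big(\int F\,dB\Big)^2 .
$$
The functions $f$ and $F$ vanish outside $[0,d]$, and $v_0,v_1>0$. For a process $Z$ let
$$
V_n(Z)=\frac1{nc^2\delta^{2H}v_0}\sum_{k=0}^{n-d}\Big(\sum_ip_iZ_{t_{k+i}}\Big)^2 .
$$
We study the four errors
$$
\mathcal E^{(1)}_n=2\ln\frac nT\,(\widehat H^{(1)}_n-H),\quad
\mathcal E^{(2)}_n=2\ln2\,(\widehat H^{(2)}_n-H),\quad
\mathcal E^{(3)}_n=\frac{\widehat c^{\,2}_n}{c^2}-1,\quad
\mathcal E^{(4)}_n=V_n(Y)-1 .
$$
For fixed $m$,
$$
\sqrt n\,\mathcal E^{(i)}_n\xrightarrow{d}\mathcal N(0,\sigma_i^2), \tag{3}
$$
where $\sigma_i^2$ is the limit variance of the corresponding statistic of fBm. For $i\le3$ this is proved in [12]. Set
$$
\beta_H=\frac{3H}{2+2H}\in\Big(\frac12,H\Big),\qquad r_n=\frac{m_n^{1+1/H}}{n^2}.
$$

**Theorem 1.** *Assume (2). Let $i\in\{1,2,3,4\}$ and let $\bar m_n\ge2$ be integers. Relation (3) holds for every sequence of degrees with $2\le m_n\le\bar m_n$ if and only if $\bar m_n=o(n^{\beta_H})$.*

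To describe the error above the threshold we use the event
$$
\mathcal A=\Big\{\xi\max_{t\le T}e^{G_t}>1\Big\}.
$$
It has positive probability, and probability one if $\xi=1$. We write $Z_n\asymp_Pz_n$ on $\mathcal A$ if $Z_n=O_P(z_n)$ and
$$
\lim_{\varepsilon\downarrow0}\limsup_n\mathbf P\big(\mathcal A\cap\{|Z_n|\le\varepsilon z_n\}\big)=0 .
$$

**Theorem 2.** *Assume (2) and let $i\in\{1,2,3,4\}$.*

*(a) If $m_n/n^{\beta_H}\to\infty$ and $m_n=O(n^\beta)$ for some $\beta<H$, then $\mathcal E^{(i)}_n\asymp_Pr_n$ on $\mathcal A$.*

*(b) For every sequence of degrees and every $\varepsilon>0$, $\mathcal E_n^{(i)}=O_P(n^{H-1+\varepsilon})$. The number $H-1$ cannot be replaced by a smaller one.*

Both theorems rest on an expansion with an explicit second term. Let
$$
R_n=\frac{\delta^2}T\int_0^T\big(a(m-1)X_t^{m-1}\big)^2dt,\qquad \kappa=\frac{v_1}{v_0}.
$$

**Theorem 3.** *Assume (2).*

*(a) For every sequence of degrees, $R_n=O_P(r_n)$. If $m_n\to\infty$, then $R_n\asymp_Pr_n$ on $\mathcal A$.*

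*(b) If $m_n=O(n^\beta)$ for some $\beta<H$, then for every filter of order at least two*
$$
V_n(Y)=V_n(G)-\kappa R_n+o_P(n^{-1/2}+r_n).
$$

Since $\kappa>0$ for every filter, additional vanishing moments do not remove the second term. We do not identify a limit law at the critical order. For an individual sequence with $m_n\ge n^{H-o(1)}$ we prove only the upper bound of Theorem 2(b).

The loss can be avoided by giving little weight to observations near the sample maximum. With sums over $1\le k\le n-1$, put
$$
w_k=1-\frac{X_{t_k}}{\max_{j\le n}X_{t_j}},\qquad
\widetilde Q_n=\frac n{\sum w_k}\sum w_k\Big(\frac{\Delta^{(2)}_kX}{X_{t_k}}\Big)^2,\qquad
\Xi_n=\frac{n\sum w_k^2}{(\sum w_k)^2}.
$$
Let $\widetilde{\mathcal E}^{(i)}_n$, $i=1,2,3$, be the errors obtained when $Q$ is replaced by $\widetilde Q$ in the three estimators.

**Theorem 4.** *Assume (2). For every sequence of degrees, $\Xi_n=O_P(1)$ and*
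$$
\sqrt{n/\Xi_n}\;\widetilde{\mathcal E}^{(i)}_n\xrightarrow d\mathcal N(0,\sigma_i^2),\qquad i=1,2,3 .
$$

## 3. Preliminaries

The letter $C$ denotes constants, and $C_\omega$ almost surely finite random variables, that depend on neither $n$ nor $m$. We write $[g]_\gamma$ for the Hölder seminorm of order $\gamma$ and $\|g\|_y=\max_{[0,y]}|g|$.

### 3.1. Young integral

Let $g_1,g_2$ be Hölder continuous on $[x,y]$ with exponents $\gamma,\gamma'$, where $\gamma+\gamma'>1$. The Love–Young inequality states that
$$
\Big|\int_x^yg_1\,dg_2-g_1(x)\big(g_2(y)-g_2(x)\big)\Big|\le C[g_1]_\gamma[g_2]_{\gamma'}(y-x)^{\gamma+\gamma'} . \tag{4}
$$
For exponents above $1/2$ the usual chain and substitution rules hold. See [7].

### 3.2. Several results on fBm

***Covariances.*** For bounded functions of compact support,
$$
\mathbf E\Big(\int g_1\,dB\int g_2\,dB\Big)=H(2H-1)\iint g_1(x)g_2(y)|x-y|^{2H-2}dx\,dy . \tag{5}
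$$
In particular, increments of $B$ are positively correlated. By Taylor's formula, the stationary sequence $\int g(x-k)\,dB_x$ has covariances $O(k^{2H-2})$. If $\int g=0$, they are $O(k^{2H-4})$ and hence summable.

***Regularity.*** For $1/2<\gamma<H$ put $K_\gamma=1+[G]_\gamma$, with the seminorm taken on $[0,T]$. By Fernique's theorem, $\mathbf Ee^{qK_\gamma}<\infty$ for all $q$.

***Change of measure.*** The laws of $G$ and $|c|B$ on $C[0,T]$ are equivalent, see [15]. Statements about functionals of $G$ expressed by $O_P$, $o_P$ or $\asymp_P$ may therefore be proved with $b=0$ and $c>0$.

***Limit results.*** For every filter of order at least two, $\sqrt n(V_n(G)-1)$ converges in law to a centred normal variable, see [9], [5]. Let
$$
Z_n(t)=\frac1n\sum_{1\le k<n,\ t_k\le t}\Big(\frac{(\Delta_k^{(2)}B)^2}{\varphi_n(H)}-1\Big).
$$
By the Breuer–Major and Peccati–Tudor theorems [3], [19], the finite-dimensional distributions of $\sqrt n(Z_n,Z_{2n})$ converge stably to those of a planar Brownian motion $\mathbf Z$. It has correlated components and is independent of $B$.

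### 3.3. Two facts on Gaussian measures

***Integration by parts*** (see [17, Sections 1.2–1.3]). Let $\zeta_k$ be finitely many linear combinations of values of $B$ on a compact interval. Let $\partial_k$ denote differentiation in the direction of the path $t\mapsto\mathbf E(B_t\zeta_k)$. Suppose that $A_k$ are $C^1$ functions of the path which, together with their derivatives, grow at most exponentially in the supremum norm. Then $\mathbf E\zeta_kA_k=\mathbf E\partial_kA_k$ and
$$
\mathbf E\Big(\sum_k(\zeta_kA_k-\partial_kA_k)\Big)^2=\sum_{k,l}\mathbf E(\zeta_k\zeta_l)\,\mathbf E(A_kA_l)+\sum_{k,l}\mathbf E(\partial_lA_k\,\partial_kA_l). \tag{6}
$$

***Hargé's inequality*** ([8, Theorem 1.1]). Let $Z$ be a centred Gaussian vector, and let $\mathbf P^*$ be a probability whose density is a log-concave function of $Z$. Then for every non-negative convex function $\Psi$,
$$
\mathbf E^*\Psi(Z-\mathbf E^*Z)\le\mathbf E\Psi(Z). \tag{7}
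$$

## 4. Solution of SDE with drift of large degree

### 4.1. Pathwise bounds

Put $M=m-1$ and $\alpha=|a|\xi^M\le|a|$. The explicit solution of (1) given in [12] can be written as
$$
Y_t=\ln\xi+G_t-\frac{\Lambda_t}M,\qquad \Lambda_t=\ln\Big(1+\alpha M\int_0^te^{MG_s}ds\Big). \tag{8}
$$
The derivative of $\Lambda$ is
$$
\lambda_t=\alpha Me^{MG_t-\Lambda_t}=|a|Me^{MY_t}, \tag{9}
$$
so that $R_n=\delta^2T^{-1}\int_0^T\lambda_t^2\,dt$.

**Lemma 5.** *Let $1/2<\gamma<H$. For all $m\ge2$ and $0\le s\le t\le T$,*
$$
\lambda_t\le C(MK_\gamma)^{1/\gamma},\qquad \Lambda_t-\Lambda_s\le CMK_\gamma(t-s)^\gamma,\qquad |Y_t-Y_s|\le CK_\gamma(t-s)^\gamma .
$$

**Proof.** Let $u=(MK_\gamma)^{-1/\gamma}$. On an interval of length $u$ the function $MG$ varies by at most $1$. If $t<u$, then $\lambda_t\le e|a|M$. If $t\ge u$, then
$$
\lambda_t\le\Big(\int_{t-u}^te^{M(G_v-G_t)}dv\Big)^{-1}\le e/u .
$$
This proves the first bound. Next,
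$$
\Lambda_t-\Lambda_s=\ln\Big(1+\lambda_s\int_s^te^{M(G_v-G_s)}dv\Big)\le MK_\gamma(t-s)^\gamma+\ln\big(1+(t-s)\lambda_s\big).
$$
The second bound now follows from $\ln(1+x)\le x^\gamma/\gamma$, and the third from (8). ∎

### 4.2. The exponential functional of fBm

Let $J_s=\int_0^se^{B_u}du$, and let $\mathbf P_s^*$ be the probability with density $J_s^{-1}/\mathbf EJ_s^{-1}$.

**Proposition 6.** *For $1/2<H<1$ and every $q>0$,*
$$
\sup_{s\ge1}\mathbf E_s^*J_s^{-q}<\infty,\qquad \lim_{x\to\infty}\ \sup_{s\ge1}\mathbf P_s^*(J_s>x)=0 .
$$

Together with [14], this shows that for every $q\ge1$ the moment $\mathbf EJ_s^{-q}$ lies between two constant multiples of $s^{H-1}$ for $s\ge1$.

**Proof.** Fix $s\ge1$ and drop it from the notation. No constant below depends on $s$. Define
$$
\mu(du)=J^{-1}e^{B_u}\mathbf 1_{[0,s]}(u)\,du,\qquad \nu=\mathbf E^*\mu,\qquad g(t)=-\mathbf E^*B_t,\qquad \widetilde B=B+g .
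$$
Both $\mu$ and $\nu$ are probability measures. Integration by parts gives
$$
g(t)=\int\mathbf E(B_tB_u)\,\nu(du). \tag{10}
$$
By (5), $g$ is non-decreasing, and $g(0)=0$.

The reciprocal of a Riemann sum for $J$ is a log-concave function of finitely many values of $B$, and it is at most $e^{\|B\|_s}$. Apply (7) to it, with a convex function of the values of $B$ on a fixed finite set of times. Refine the Riemann sum, using dominated convergence, and then enlarge the set of times. For all $y>0$ and $q\ge1$ we obtain
$$
\mathbf E^*\|\widetilde B\|_y^q\le\mathbf E\|B\|_y^q=C_qy^{Hq},\qquad \mathbf E^*e^{q\|\widetilde B\|_1}\le C_q . \tag{11}
$$

It remains to control $g$. The idea is that mass of $\nu$ far from the origin pushes the path down by (10), which in turn makes that mass small. For $y\ge2$ put
$$
\pi_y=\nu([y,2y]),\qquad x=\pi_y(y/2)^{2H}.
$$
The covariance $\mathbf E((B_y-B_1)B_u)$ is non-negative, and it is at least $(y-1)^{2H}$ when $u\ge y$. Hence $g(y)-g(1)\ge x$, and
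$$
\mu([y,2y])\le\frac{\int_y^{2y}e^{B_u}du}{\int_0^1e^{B_u}du}\le y\exp\big(2\|\widetilde B\|_{2y}-x\big).
$$
If $\pi_y>0$ and $q\ge2$, then (11) gives
$$
\pi_y\le\mathbf P^*\big(\|\widetilde B\|_{2y}>x/4\big)+ye^{-x/2}\le C_qy^{Hq}x^{-q}\le C_q(\pi_yy^H)^{-q}.
$$
Thus $\pi_y\le Cy^{-H'}$ with $H'=Hq/(q+1)$. Since $H<1$, we can fix $q$ so that $H'>2H-1$. Now sum over $y=2^j$ and use $\mathbf E(B_1B_u)\le C(1+u)^{2H-1}$ in (10). This yields
$$
g(1)\le C,\qquad \nu([y,\infty))\le Cy^{-H'} .
$$

The first assertion follows from $J^{-1}\le\exp(g(1)+\|\widetilde B\|_1)$ and (11). For the second, Markov's inequality shows that $\mu([y,\infty))\le1/2$ outside an event of $\mathbf P^*$-probability at most $Cy^{-H'}$. In that case $J\le2ye^{\|\widetilde B\|_y}$, because $g\ge0$. Choose $y$ large and apply (11). ∎

### 4.3. Size of the drift

**Lemma 7.** *Uniformly in $m\ge2$, $\int_0^T\lambda_t^2dt=O_P(m^{1+1/H})$. As $m\to\infty$, $\int_0^T\lambda_t^2dt\asymp_Pm^{1+1/H}$ on $\mathcal A$.*

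**Proof.** We may take $b=0$ and $c>0$. Put
$$
N=cM,\qquad \tau=N^{-1/H},\qquad S=T/\tau,\qquad D=(\alpha M\tau)^{-1}\ge1/C .
$$
The process $\widehat B_s=NB_{\tau s}$ is a fBm. Let $J_s$ be its exponential functional and $\rho_s=e^{\widehat B_s}/J_s$. By (9),
$$
\tau\int_0^T\lambda_t^2\,dt=\int_0^S\Big(\frac{e^{\widehat B_s}}{D+J_s}\Big)^2ds . \tag{12}
$$
The part $s\le1$ has bounded expectation, so suppose that $S\ge1$. By time reversal, $\rho_s$ has the law of $1/J_s$. Moreover,
$$
\mathbf E\int_1^S\rho_s\,ds=\mathbf E\ln\frac{J_S}{J_1}\le\ln S+2\mathbf E\|\widehat B\|_S\le CN .
$$
Proposition 6 gives $\mathbf E\rho_s^2\le C\,\mathbf E\rho_s$ for $s\ge1$. Hence the expectation of (12) is at most $CN$, which proves the upper bound.

When $J_s\ge D$, the integrand in (12) is at least $\rho_s^2/4$. Therefore, for every $\varepsilon>0$,
$$
\frac\tau N\int_0^T\lambda_t^2\,dt\ge\frac\varepsilon4\Big(\frac1N\ln^+\frac{J_S}{J_1\vee D}-\frac1N\int_1^S\rho_s\mathbf 1_{\{\rho_s<\varepsilon\}}ds\Big).
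$$
By Laplace's method, the first term in the bracket converges in probability to $(\max_{[0,T]}B+c^{-1}\ln\xi)^+$. This limit is positive on $\mathcal A$. The second term has expectation at most $C\sup_{s\ge1}\mathbf P^*_s(J_s>1/\varepsilon)$, which tends to $0$ with $\varepsilon$ by Proposition 6. Markov's inequality gives the lower bound. ∎

## 5. Proof of the main Theorems

### 5.1. Proof of Theorem 3

Part (a) is Lemma 7. For part (b) we first fix the notation and prove three lemmas. Take $b=0$, $c>0$ and $m=O(n^\beta)$ with $\beta<H$. With $N$ and $\tau$ as above, put $h=\delta/\tau$ and $s_n=hN$. Then
$$
\frac1{Cn}\le h\le Cn^{\beta/H-1},\qquad s_n\asymp nr_n\asymp h^{1+H}n^H . \tag{13}
$$

We write $Z=O_*(z_n)$ if $\|Z\|_{L^q}\le C_{q,\varepsilon}n^\varepsilon z_n$ for all $q\ge1$ and $\varepsilon>0$. If $Z$ carries further indices, the bound refers to the supremum over them. For $O(n)$ indices it is enough to bound each norm uniformly, because $q$ is arbitrary. We call a variable *negligible* if it is $o_P(s_n+\sqrt n)$. By (13), every variable that is $O_*(h^\theta s_n+1)$ with $\theta>0$ is negligible.

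We measure time in units of $\delta$. For $x\in[0,n]$ let $W_x=\delta^{-H}B_{\delta x}$, which is a fBm, and let $\ell_x=\delta\lambda_{\delta x}$. By (9),
$$
\frac{\ell_y}{\ell_x}=\exp\Big(h^H(W_y-W_x)-\int_x^y\ell_u\,du\Big). \tag{14}
$$
Lemma 5, with $\gamma$ arbitrarily close to $H$, gives
$$
\ell_x=O_*(h),\qquad \int_0^n\ell_x\,dx=O_*(s_n/h),\qquad
|\ln\ell_y-\ln\ell_x|\le CK_\gamma n^{H-\gamma}h^H|y-x|^\gamma . \tag{15}
$$

Let $L=\lceil h^{H-3/2}\rceil$, so that $hL\asymp h^{H-1/2}$ and $L=o(n)$. Divide $[0,n]$ into blocks with integer left endpoints $x_j$ and lengths between $L$ and $2L$. For $\gamma$ close to $H$ we have $n^{H-\gamma}(hL)^H\le C$. Since $K_\gamma$ has exponential moments, (15) yields
$$
\frac{\ell_y}{\ell_x}=\begin{cases}1+O_*(h^H),&|y-x|\le d,\\ 1+O_*((hL)^H),&|y-x|\le2L.\end{cases} \tag{16}
$$
All sums over $k$ and $l$ in this subsection run from $0$ to $n-d$. Put $I=\int_0^n\ell_x^2\,dx=nR_n$. By (15) and (16), $I=O_*(s_n)$ and
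$$
\sum_k\ell_k+L\sum_j\ell_{x_j}=O_*(s_n/h),\qquad \sum_k\ell_k^2=I+O_*(h^Hs_n+h^2). \tag{17}
$$

Let $f_k(x)=f(x-k)$ and
$$
\zeta_k=\int f_k\,dW,\qquad A_k=h^{-H}\int f_k\,\ell\,dx .
$$
By (8), $\sum_ip_iY_{t_{k+i}}=c\delta^H(\zeta_k-A_k)$. Hence
$$
nv_0\big(V_n(Y)-V_n(G)\big)=\sum_kA_k^2-2\sum_k\zeta_kA_k . \tag{18}
$$

**Lemma 8.** *We have $\sum_kA_k^2=O_*(s_n)$, and $\sum_kA_k^2-v_1I$ is negligible.*

**Proof.** Since $2H>1$, relations (14)–(16) give
$$
\ell_x/\ell_k=1+h^H(W_x-W_k)+O_*(h),\qquad x\in[k,k+d].
$$
As $\int f=0$, it follows that
$$
A_k=\ell_k\big(\eta_k+O_*(h^{1-H})\big),\qquad \eta_k=\int f_k\,W\,dx=-\int F(x-k)\,dW_x .
$$
With (15) and (17), this proves the first claim.

The Gaussian sequence $(\eta_k)$ is stationary, with variance $v_1$ and covariances $O(k^{2H-2})$. The sum of $\eta_k^2-v_1$ over a block therefore has variance at most $CL^{2H}$. By hypercontractivity it is $O_*(L^H)$. Replacing $\ell_k$ by $\ell_{x_j}$ within each block, we obtain
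$$
\sum_k\ell_k^2(\eta_k^2-v_1)=O_*\big((L^{H-1}+(hL)^H)s_n\big).
$$
This is negligible, and (17) completes the proof. ∎

To treat the last sum in (18), introduce
$$
\psi(x)=-\frac12\sum_ip_i|x-i|^{2H}=H(2H-1)\int F(y)|x-y|^{2H-2}dy .
$$
The two expressions agree because $F''$ is the measure with mass $-p_i$ at the point $i$. The function $\psi$ is $C^1$, and
$$
|\psi(x)|\le C(1+|x|)^{2H-2},\qquad |\psi'(x)|\le C(1+|x|)^{2H-3},\qquad \int F\psi=v_1,\qquad \int f\psi=0 . \tag{19}
$$
The third relation is (5). The fourth holds because the kernel is even, so that integration by parts turns $\int f\psi$ into its negative.

Put $\psi_l(x)=\psi(x-l)$. Then $\mathbf E(W_x\zeta_l)=\psi_l(x)-\psi_l(0)$. Let $\mu_x$ be the probability measure with an atom $\exp(-\int_0^x\ell)$ at $0$ and density $\ell_y\exp(-\int_y^x\ell)$ on $(0,x]$. Define
$$
z_l(x)=\int\psi_l\,d\mu_x,\qquad\text{so that}\qquad z_l'=\ell\,(\psi_l-z_l).
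$$
Differentiating (9) in the direction $\psi_l-\psi_l(0)$ gives $\partial_l\ell_x=h^H\ell_x(\psi_l(x)-z_l(x))$. Therefore
$$
\partial_lA_k=\int f_k\,\ell\,(\psi_l-z_l)\,dx . \tag{20}
$$

**Lemma 9.** *The variable $\sum_k\partial_kA_k-v_1I$ is negligible.*

**Proof.** *The terms containing $\psi_k$.* The function $\chi=\sum_{k\in\mathbb Z}f_k\psi_k$ is bounded and $1$-periodic. It has mean zero by (19). Let $\chi_1$ be its periodic primitive of mean zero, and put $\Gamma_x=\int_0^x\chi_1\,dW$. By (14), $d\ell=h^H\ell\,dW-\ell^2dx$. Integration by parts gives
$$
\sum_k\int f_k\psi_k\,\ell\,dx=\int_0^n\chi\,\ell\,dx+O_*(h)=\int_0^n\chi_1\ell^2\,dx-h^H\int_0^n\ell\,d\Gamma+O_*(h).
$$
Applying (16) on each unit interval, we find $\int_0^n\chi_1\ell^2dx=O_*(h^Hs_n)$.

Since $\chi_1$ has mean zero, the variables $\Gamma_{k+1}-\Gamma_k$ have summable covariances. Together with (5), this gives $\mathbf E(\Gamma_y-\Gamma_x)^2\le C|y-x|$ for all $x,y$. Fix $\gamma$ close to $H$ and $\gamma'\in(1-\gamma,1/2)$. On the $j$th block, Kolmogorov's criterion and scaling give $[\Gamma]_{\gamma'}L^{\gamma'}=O_*(L^{1/2})$. On the same block, (15) and (16) give $[\ell]_\gamma L^\gamma=\ell_{x_j}O_*(1)$. By (4), the block contributes $\ell_{x_j}O_*(L^{1/2})$ to $\int\ell\,d\Gamma$. Hence, by (17),
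$$
h^H\int_0^n\ell\,d\Gamma=O_*(h^{H-1}L^{-1/2}s_n)=O_*(h^{H/2-1/4}s_n).
$$
The sum of the terms containing $\psi_k$ is thus negligible.

*The terms containing $z_k$.* Since $|z_k|\le C$, the indices $k<1/h$ contribute $O_*(1)$ to both $\sum_k\int f_k\ell z_k\,dx$ and $\sum_k\ell_k^2$.

Let $k\ge1/h$ and $x\in[k,k+d]$. On the set $|y-k|\ge1/h$, which contains the atom of $\mu_x$, we have $|\psi_k(y)|\le Ch^{2-2H}$. On its complement the density of $\mu_x$ is $O_*(h)$, and the integral of $|\psi_k|$ is at most $Ch^{1-2H}$. Thus $z_k(x)=O_*(h^{2-2H})$. The differential equation for $z_k$ and (16) now give
$$
z_k(x)-z_k(k)=\ell_k\Big(\int_0^{x-k}\psi(y)\,dy+O_*(h^{1-H})\Big).
$$
Also $z_k(k)\int f_k\ell\,dx=\ell_kO_*(h^{2-H})$. By (19),
$$
\int f(x)\int_0^x\psi(y)\,dy\,dx=-\int F\psi=-v_1 .
$$
Combining these relations, we obtain
$$
-\int f_k\,\ell\,z_k\,dx=v_1\ell_k^2+\ell_kO_*(h^{2-H}).
$$
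By (17), the sum over all $k$ equals $v_1I+O_*(h^{1-H}s_n+1)$. ∎

**Lemma 10.** *The variable $\mathcal D=\sum_k(\zeta_kA_k-\partial_kA_k)$ is negligible.*

**Proof.** The covariances of $(\zeta_k)$ are summable, so (6) gives
$$
\mathbf E\mathcal D^2\le C\,\mathbf E\sum_kA_k^2+\mathbf E\sum_{k,l}(\partial_lA_k)^2 .
$$
Consider the vector $\mathbf y(x)=(\psi_l(x)-z_l(x))_l$ with the Euclidean norm. By (19) and Minkowski's inequality,
$$
|\mathbf y(x)|\le CP_n,\qquad\text{where}\quad P_n^2=(1+n^{4H-3})\ln n .
$$
Since $\mathbf y'=(\psi_l')_l-\ell\,\mathbf y$, we also have $|\mathbf y'(x)|=O_*(1+hP_n)$. By (20),
$$
(\partial_lA_k)_l=\mathbf y(k)\int f_k\,\ell\,dx+\int f_k\,\ell\,\big(\mathbf y(x)-\mathbf y(k)\big)dx .
$$
By (16), the norm of this vector is $\ell_kO_*(1+h^HP_n)$. Using Lemma 8 and then (13), we get for every $\varepsilon>0$
$$
\mathbf E\mathcal D^2\le C_\varepsilon n^\varepsilon s_n\big(1+h^{2H}n^{4H-3}\big)\le C_\varepsilon n^\varepsilon\big(s_n+n^{2H-2}s_n^2\big).
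$$
As $s_n\le n^{-1/2}(n+s_n^2)$, the right side is $o(n+s_n^2)$ for small $\varepsilon$. ∎

***Proof of Theorem 3(b).*** By Lemmas 8–10, the right side of (18) equals $v_1I-2v_1I=-v_1nR_n$ up to a negligible term. Divide by $nv_0$ and use (13). ∎

### 5.2. Proof of Theorems 1 and 2

We return to general $b$ and $c$. For $i\le3$ we take the filter $(1,-2,1)$, for which $v_0=4-4^H$. By Lemma 5,
$$
\Big|\Big(\frac{\Delta_k^{(2)}X}{X_{t_k}}\Big)^2-(\Delta^{(2)}_kY)^2\Big|\le C_\omega\delta^{3\gamma}. \tag{21}
$$
Put $U_n=Q_n/(nc^2\varphi_n(H))$. Taking $\gamma$ close to $H$ in (21), we obtain $U_n=V_n(Y)+o_P(n^{-1/2})$ for every sequence of degrees.

For any filter, Lemma 5 and the monotonicity of $\Lambda$ give
$$
|V_n(Y)-V_n(G)|\le\frac{C_\omega\delta^\gamma}{n\delta^{2H}}\cdot\frac{\Lambda_T}M\le C_\omega n^{2H-\gamma-1}. \tag{22}
$$
In particular, $U_n\to1$ in probability. We have $\varphi_n(\widehat H_n^{(1)})/\varphi_n(H)=U_n$, and $(\ln\varphi_n)'=-2\ln(n/T)+O(1)$ near $H$. So $\widehat H^{(1)}_n$ is defined with probability tending to one, and
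$$
\mathcal E^{(1)}_n=-(1+o_P(1))\ln U_n,\qquad \mathcal E_n^{(2)}=\ln U_n-\ln U_{2n},\qquad \mathcal E_n^{(3)}=U_n-1 . \tag{23}
$$
Relations (22) and (23) prove the upper bound in Theorem 2(b).

Now let $m_n=O(n^\beta)$ with $\beta<H$. Apply Theorem 3 with sample sizes $n$ and $2n$, noting that $R_{2n}=R_n/4$. By (23),
$$
\mathcal E_n^{(i)}=\mathcal G_n^{(i)}+\kappa_iR_n+o_P(n^{-1/2}+r_n). \tag{24}
$$
Here $\kappa_1=\kappa$, $\kappa_2=-3\kappa/4$, $\kappa_3=\kappa_4=-\kappa$, and
$$
-\mathcal G_n^{(1)}=\mathcal G_n^{(3)}=V_n(G)-1,\qquad \mathcal G_n^{(2)}=V_n(G)-V_{2n}(G),\qquad \mathcal G_n^{(4)}=V_n(G)-1,
$$
each for the relevant filter. By Subsection 3.2, $\sqrt n\,\mathcal G^{(i)}_n\xrightarrow d\mathcal N(0,\sigma_i^2)$. Observe also that
$$
\sqrt n\,r_n=(m_n/n^{\beta_H})^{1+1/H}.
$$

The sufficiency in Theorem 1, and Theorem 2(a), now follow from (24) and Theorem 3(a). If $m_n\sim n^\beta$ with $\beta_H<\beta<H$, then $r_n\sim n^{\beta(1+1/H)-2}$. The exponent tends to $H-1$ as $\beta\uparrow H$, which completes the proof of Theorem 2(b).

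For the necessity in Theorem 1, suppose that $\bar m_n\ge\varepsilon n^{\beta_H}$ along a subsequence. Along it take $m_n=\lfloor\varepsilon n^{\beta_H}\rfloor$. Since $\beta_H<H$, relation (24) applies. If (3) held, the variable
$$
\arctan\big(\sqrt n\,\mathcal G_n^{(i)}+\kappa_i\sqrt nR_n\big)-\arctan\big(\sqrt n\,\mathcal G_n^{(i)}\big)
$$
would have expectation tending to $0$. It has constant sign, so it would tend to $0$ in probability. As $\sqrt n\,\mathcal G_n^{(i)}$ is tight, this forces $\sqrt nR_n\to0$ in probability. But $\sqrt n\,r_n\to\varepsilon^{1+1/H}$ and $\mathbf P(\mathcal A)>0$, which contradicts Theorem 3(a). ∎

### 5.3. Proof of Theorem 4

By passing to subsequences we may assume that $m_n$ is constant or tends to infinity. In the second case Laplace's method gives
$$
\Lambda_t/M\to\Big(\ln\xi+\max_{s\le t}G_s\Big)^+ .
$$
In both cases, by Lemma 5, $Y$ converges uniformly almost surely. The limit is not constant, since $G$ is not monotone. Hence the functions $w^n(t)=1-X_t/\max_jX_{t_j}$ satisfy $[w^n]_\gamma\le C_\omega$ and converge uniformly to a continuous function $w\ge0$ with $\int_0^Tw>0$. The weights for the grid of size $2n$ have the same limit. Consequently
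$$
\Xi_n\to\Xi=\frac{T\int_0^Tw^2}{(\int_0^Tw)^2}\in[1,\infty)\quad\text{a.s.}
$$

We first show that the weights remove the drift. For $x,y>0$ we have $|x-y|\le(x+y)\min(1,|\ln(x/y)|)$. By (9) and Lemma 5, this gives
$$
|\Delta^{(2)}_k\Lambda|\le C_\omega\min(1,M\delta^\gamma)\int_{t_{k-1}}^{t_{k+1}}\lambda_t\,dt .
$$
Let $Y^*$ and $\lambda^*$ be the maxima over $[0,T]$. For $t\in[t_{k-1},t_{k+1}]$ we have $0\le w_k\le Y^*-Y_t+C_\omega\delta^\gamma$. By (9),
$$
M(Y^*-Y_t)\lambda_t=\lambda_t\ln(\lambda^*/\lambda_t)\le\lambda_t\ln^+\lambda^*+1 .
$$
Lemma 5 now gives $\int_0^T(Y^*-Y_t)\lambda_t\,dt\le C_\omega\ln(2M)$. Therefore
$$
\frac1M\sum_kw_k|\Delta_k^{(2)}\Lambda|\le C_\omega\min(1,M\delta^\gamma)\Big(\frac{\ln(2M)}M+\delta^\gamma\Big)\le C_\omega\delta^\gamma\ln n ,
$$
where the last inequality is checked separately for $M\le n$ and $M>n$. It follows that
$$
\sum_kw_k\big|(\Delta_k^{(2)}Y)^2-(\Delta_k^{(2)}G)^2\big|\le C_\omega\delta^{2\gamma}\ln n .
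$$
Put $\widetilde U_n=\widetilde Q_n/(nc^2\varphi_n(H))$. The last bound and (21), with $\gamma$ close to $H$, give
$$
\sqrt n(\widetilde U_n-1)=\frac n{\sum w_k}\,\sqrt n\int_0^Tw^n\,dZ_n+o_P(1). \tag{25}
$$

The integral is treated by approximation with step functions, as for the weighted sums in [6]. Let $\mathcal P_j$ be the partition of $[0,T)$ into $2^j$ equal intervals. Let $w^{n,j}$ be the step function that agrees with $w^n$ at their left endpoints, and let $Z_n(\Delta)$ be the mass that $dZ_n$ gives to an interval $\Delta$. Summability of the covariances gives
$$
\mathbf EZ_n(\Delta)^2\le Cn^{-2}\#\{k:t_k\in\Delta\}.
$$
By the Cauchy–Schwarz inequality, $\mathbf E\sum_{\Delta\in\mathcal P_l}\sqrt n|Z_n(\Delta)|\le C2^{l/2}$. Moreover,
$$
\sqrt n\,\Big|\int_0^T(w^n-w^{n,j})\,dZ_n\Big|\le C_\omega\sum_{l>j}2^{-l\gamma}\sum_{\Delta\in\mathcal P_l}\sqrt n\,|Z_n(\Delta)| .
$$
Since $\gamma>1/2$, the right side tends to $0$ in probability as $j\to\infty$, uniformly in $n$. For fixed $j$ the stable convergence of Subsection 3.2 applies. Using (25) for both $n$ and $2n$, we conclude that
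$$
\sqrt n\,(\widetilde U_n-1,\ \widetilde U_{2n}-1)\longrightarrow\frac T{\int_0^Tw}\int_0^Tw\,d\mathbf Z\qquad\text{stably.}
$$
Given $B$, the limit has the law of $\Xi^{1/2}\mathbf Z(T)$. The vector $\mathbf Z(T)$ is also the limit in law of $\sqrt n(V_n(G)-1,V_{2n}(G)-1)$. Divide by $\Xi_n^{1/2}$ and apply (23) with $\widetilde U$ in place of $U$. ∎
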